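# Nearly Tight Bounds for Top-$k$ Exploration in Streaming Multi-armed Bandits with a Fixed Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of the $k$ best of $n$ arms in a stream, with $P$ passes, a memory of $m$ arms, and a sampling budget fixed in advance. Offline, a budget of $\tilde O(H)$ suffices, where $H$ is the sum of the inverse squared gaps. We determine the factor by which streaming increases this budget for all $n,k,m$ and $P$, up to polylogarithmic factors in the budget and the memory.

With a single-arm memory and $k=n/2$, the factor is $n^{1/(2^P-1)}$. It depends polynomially on $k$: for two passes it is $(nk)^{1/5}$ when $n^{1/4}\le k\le n^{2/3}$. For every $k$, $\Theta(\log\log n)$ passes are necessary and sufficient to reach the budget $\tilde O(H)$ with a single-arm memory. This is exponentially fewer than the number that Karpov and Wang showed to be necessary when only the optimality gap is known.

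## 1 Introduction

In top-$k$ identification for multi-armed bandits (MABs), there are $n$ arms with unknown means $\mu_{[1]}\ge\dots\ge\mu_{[n]}$, and we must find the $k$ largest by pulling arms. The *gap* of arm $i$ is $\Delta_i=\mu_i-\mu_{[k+1]}$ if it is among the top $k$, and $\Delta_i=\mu_{[k]}-\mu_i$ otherwise. When all arms are available, the sample complexity is $H=\sum_i\Delta_i^{-2}$ up to logarithmic factors [BWV13, CLK+14].

In the streaming model of Assadi and Wang [AW20], the arms arrive one at a time and only a few can be stored. If the smallest gap $\Delta$ is known, one pass achieves the worst-case bound $\tilde O(n/\Delta^2)$ for every $k$ [AW20, JHTX21]. This bound can exceed $H$ by a factor of about $n$.

The instance-sensitive bound $\tilde O(H)$ has been studied for $k=1$. One pass with sublinear memory cannot achieve it without strong assumptions [AW22]. With no prior knowledge, $O(\log(1/\Delta))$ passes suffice [JHTX21], and nearly that many are needed [AW24]. Karpov and Wang [KW25] considered the case of known $\Delta$. They gave a $(P+1)$-pass algorithm with $\tilde O(n^{2/P}H)$ pulls, and showed that $\tilde O(H)$ pulls require $\Omega(\log n/\log\log n)$ passes unless the memory is nearly linear.

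In the hard distribution of [KW25], $\Delta$ is fixed while $H$ varies widely, so the algorithm spends its passes learning how many pulls it can afford. This obstacle is absent from the standard *fixed-budget* formulation of pure exploration. There the algorithm is given a number of pulls and should succeed on every instance whose $H$ is small enough. This leads to our question.

> *With $P$ passes and a memory of $m$ arms, what budget is needed to find the top $k$ arms of every instance with $H\le\hat H$?*

We have two reasons to ask it.

- It separates the cost of streaming from the cost of not knowing the difficulty of the instance.
- For $k>1$ there is a new obstacle. Whether an arm belongs to the answer depends on the *number* of better arms, and counting them is itself expensive. We know of no earlier instance-sensitive multi-pass trade-off for $k>1$.

### 1.1 Our Contributions

The answer is $\rho\hat H$, where the *overhead* $\rho=\rho(n,k,m,P)$ is given by a short recurrence (Definition 1). Below, $\tilde O$ and $\tilde\Omega$ hide $\mathrm{polylog}(n)$ factors.

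**Result 1 (Lower bound, informal version of Theorem 1).** *A $P$-pass algorithm that stores $m/\mathrm{polylog}(n)$ arms and finds the top $k$ arms whenever $H\le\hat H$ needs a budget of $\tilde\Omega(\rho\hat H)$, even if it also knows $\Delta$.*

**Result 2 (Upper bound, informal version of Theorem 2).** *A budget of $\tilde O(\rho\hat H)$ suffices with $P$ passes and $\tilde O(m)$ stored arms, without knowledge of $\Delta$.*

| Task | Given | Passes | Pulls | Memory | Reference |
|---|---|---|---|---|---|
| top $k$ | $\Delta$ | $1$ | $\tilde O(n/\Delta^2)$ | single arm | [JHTX21] |
| best arm | nothing | $O(\log(1/\Delta))$ | $\tilde O(H)$ | single arm | [JHTX21] |
| best arm | $\Delta$ | $\Omega(\frac{\log n}{\log\log n})$, $O(\log n)$ | $\tilde O(H)$ | single arm | [KW25] |
| top $k$ | budget | $\Theta(\log\log n)$ | $\tilde O(\hat H)$ | single arm | Corollary 3 |
| top $k$ | budget | $P$ | $\tilde\Theta(\rho\hat H)$ | $\tilde\Theta(m)$ | Results 1, 2 |

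*Table 1: Earlier results and ours.*

**Dependence on $k$.** For polylogarithmic memory, the two results give the optimal budget up to a polylogarithmic factor. Some values of the overhead are:

| | $k=1$ | $k=\sqrt n$ | $k=n/2$ |
|---|---|---|---|
| $P=1$ | $n$ | $n$ | $n$ |
| $P=2$ | $n^{1/4}$ | $n^{3/10}$ | $n^{1/3}$ |
| $P=3$ | $n^{1/11}$ | $n^{3/22}$ | $n^{1/7}$ |

Thus top-$k$ identification can be polynomially harder than best-arm identification at the same value of $H$. Offline, the two differ only by logarithmic factors.

**Dependence on memory.** The hardest case is $k=n/2$. For $P\ge2$ and $m\le n/2$, it has

$$\rho=\Theta\left(1+\min\left\{n^{\frac1{2^P-1}},\ \left(n/m^{2^{P-1}}\right)^{\frac1{2^{P-1}-1}}\right\}\right).\tag{1}$$

In particular, for every $k$, two passes and $\tilde O(\sqrt n)$ stored arms achieve the offline budget up to polylogarithmic factors.

**Number of passes.** Corollary 3 determines the number of passes needed for polylogarithmic overhead up to an additive constant. Corollary 4 returns to the known-gap setting of [KW25] and obtains $\tilde O(H)$ pulls in $O(\log\log n+\log(H\Delta^2))$ passes, for every $k$.

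### 1.2 Our Techniques

**Lower bound.** The hard stream consists of nested blocks. One block at each level contains the boundary of the top $k$, and each pass lets the algorithm descend only one level.

At the inner levels, the relevant sub-block is determined by the number of high arms in a large *counter*. The counter arrives after the sub-blocks, so it is read too late to help in the same pass. Nested instances in which a hard-to-learn count locates the median were used by Karpov, Zhang and Zhou [KZZ20] for collaborative learning. Similar pointer structures appear in streaming selection [GM08], and pass elimination was applied to streaming bandits in [AKP22]. To get the exact exponents, we bound the information that adaptive noisy pulls reveal about a sparse counter (Lemma 3.2).

Counters are available only while the sub-instance has at most $k$ arms. At the outer levels we instead hide the sub-instance among identical arms, using a variant of arm trapping [AW22].

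**Upper bound.** As in classical selection [FR75, MP80], each pass narrows the location of the boundary. The main task is to count the arms above a threshold, where an arm at distance $x$ from the threshold takes about $x^{-2}$ pulls to classify.

We give each arm a random precision limit and weight each classified arm by the inverse of the probability that its limit was sufficient. This is a Horvitz–Thompson estimator [HT52] with randomized truncation, as in [RG15]. The key point is that, near the boundary, the variance due to truncation is controlled by the sum that defines $H$.

Since the boundary is unknown during the pass, we run many elimination filters in parallel, each with a small allowance. As in [KW25], only $O(\log n)$ precision levels matter. After the pass, we search the recorded data for the boundary.

## 2 Preliminary

### 2.1 Notation

Rewards lie in $[0,1]$, and $\Delta=\mu_{[k]}-\mu_{[k+1]}>0$. Replacing each reward $X$ by $1-X$ if necessary, we assume $k\le n/2$. Since $H\ge n$, we assume $\hat H\ge n$. The letters $C,C',c$ denote positive absolute constants. Standard facts are listed in Appendix A.

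### 2.2 The Streaming Multi-armed Bandits Model

The arms arrive in an adversarial order, which is the same in every pass. An algorithm may pull the arriving arm, store it, or move on. It may pull or discard stored arms at any time, including after the last pass. Its *memory* is the maximum number of stored arms, not counting the arriving one. An algorithm that stores nothing thus has a single-arm memory in the sense of [KW25].

As usual, statistics are stored for free, and the output is a set of indices. An algorithm has *budget* $T$ if it never makes more than $T$ pulls.

### 2.3 The Trade-off Function

**Definition 1.** Fix reals $R\ge1$ and $m\ge0$, and let $n_0=L_0=1$. For $\ell\ge1$, write $r=n_{\ell-1}$ and set

$$f_\ell=\min\{r^2,\max\{k,r\}\},\qquad q_\ell=f_\ell/r^2,\qquad K_\ell=R/q_\ell,$$

$$W_\ell=\max\{f_\ell,\ L_{\ell-1}^2,\ m/R,\ m/q_\ell-k\},\qquad n_\ell=K_\ell W_\ell,\qquad L_\ell=K_\ell\sqrt{W_\ell}.$$

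Let $\rho(n,k,m,P)$ be the least $R\ge1$ for which $n_P\ge n$.

Informally, the smallest instance that is hard for $\ell$ passes has $K_\ell$ blocks of $W_\ell$ arms, and its means span a range of $L_\ell/\sqrt{\hat H}$. To make progress inside a block, one must inspect a $q_\ell$ fraction of it. The definition gives

$$r\le f_\ell\le W_\ell,\qquad \frac1r\le q_\ell\le1,\qquad \sqrt{n_\ell}\le L_\ell\le n_\ell,\qquad n_\ell\ge\max\{Rr^2,\ m/q_\ell\}.\tag{2}$$

It also gives $L_\ell^2=K_\ell n_\ell$ and

$$n_\ell=\max\{Rr^2,\ K_\ell L_{\ell-1}^2,\ m/q_\ell,\ K_\ell(m/q_\ell-k)_+\}.\tag{3}$$

Since $q_\ell$ is nonincreasing in $r$, induction shows that $n_\ell$ is continuous and nondecreasing in $R$. For $R\ge2$, it exceeds $n$ after $O(\log\log n)$ levels.

**Lemma 2.1.** *Let $\alpha_\ell=\log(Rn_\ell)$.*

*(a) For $\ell\ge2$, we have $2\alpha_{\ell-1}\le\alpha_\ell\le3\alpha_{\ell-1}$, with equality on the left if $n_{\ell-1}^2\le k$.*

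*(b) If $\ell\ge3$ and $n_{\ell-2}\ge k$, then $\alpha_\ell=2\alpha_{\ell-1}+\alpha_{\ell-2}$.*

*(c) For $m\ge1$, we have $\rho(n,k,0,P)\le m\cdot\rho(n,k,m,P)$.*

*Proof.* (a) We have $m\le n_1\le r$, so (2) gives $W_\ell\le r^2$ and $K_\ell\le Rr$. Hence $Rr^2\le n_\ell\le Rr^3$. If $r^2\le k$, then $K_\ell=R$ and $W_\ell=r^2$.

(b) Here $K_\ell=Rr$ and $L_{\ell-1}^2=Rn_{\ell-2}r\ge mr$, so $W_\ell=Rn_{\ell-2}r$.

(c) Use primes for the parameters $(mR,0)$. If $r'\ge r$ and $L'_{\ell-1}\ge L_{\ell-1}$, then $K'_\ell\ge mK_\ell$. The last two terms of (3) are at most $K_\ell mr\le K'_\ell r'\le n'_\ell$. So $n_\ell\le n_\ell'$ and $L_\ell\le L_\ell'$ by induction. ∎

By part (a), $n_P\ge R^{2^{P-1}-1}\max\{R,m\}^{2^{P-1}}$ for all $k$. Equality holds if $m\le k=n/2$, $R\ge2$, and the right side is at most $n$. This proves (1).

## 3 Technical Lemmas for the Lower Bound

In this section there are $w$ Bernoulli arms with means in $[1/4,3/4]$, and all possible means are within $2\eta$ of each other. A *probe* adaptively makes at most $B$ pulls and then selects at most $s$ arms. Its *effort* is $E=B\eta^2+s$.

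### 3.1 Finding Planted Arms

**Lemma 3.1.** *Let $A$ be a uniformly random set of arms of a fixed size at most $r$. In the null experiment, all arms have the same mean. In the planted experiment, the means of the arms in $A$ are replaced by a fixed sequence. The two laws of the pair ($A$, transcript) have total variation distance $O(\sqrt{rE/w})$. In the null experiment, the probe selects an arm of $A$ with probability at most $rE/w$.*

*Proof.* In the null experiment, $A$ is independent of the transcript. The second claim follows by a union bound. Moreover, the expected number of pulls on $A$ is at most $Br/w$, and each contributes $O(\eta^2)$ to the divergence. The chain rule and Pinsker's inequality give the first claim. ∎

### 3.2 Counting High Arms

Now each arm has a hidden label, *high* or *low*, and the two corresponding means differ by $2\eta$. The probe is told the labels of the arms it selects. Let $\mathsf P_a$ be the law of its observations when a uniformly random set of $a$ arms is high. Let $\mathsf Q_p$ be the law when each arm is high independently with probability $p$.

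**Lemma 3.2.** *If $1\le a_0\le a\le2a_0\le w/4$, then*

$$\|\mathsf P_a-\mathsf Q_{a_0/w}\|_{\rm tvd}=O\left(\Big(\frac Ew\Big)^{1/3}+\sqrt{\frac{(a-a_0)^2E}{a_0w}}\right).$$

*Proof.* Put $p=a_0/w$ and $p'=a/w$. We may assume $0<E<w$.

*Step 1: from $\mathsf P_a$ to $\mathsf Q_{p'}$.* Let $\gamma=(E/w)^{1/3}$ and $t=\lfloor\gamma^2/\eta^2\rfloor$. By Pinsker's inequality, the laws of the first $t$ rewards of a high arm and of a low arm are at distance at most $4\gamma$. We can therefore generate rewards as follows. Each arm is *exposed* with probability at most $4\gamma$, independently of all labels. If it is not exposed, its first $t$ rewards come from a law that does not depend on its label.

Given the exposed set $Z$, the probe can be simulated by querying only the labels of exposed arms, selected arms, and arms pulled more than $t$ times. This takes at most $|Z|+E/\gamma^2=|Z|+\gamma w$ queries. By exchangeability, the answers are draws from an urn, without replacement under $\mathsf P_a$ and with replacement under $\mathsf Q_{p'}$. Applying Fact A.3 and averaging over $Z$ bounds the distance by $10\gamma$.

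*Step 2: from $\mathsf Q_{p'}$ to $\mathsf Q_p$.* Under either prior, the labels are independent given the observations. Let $\pi$ and $\pi'$ be the two posterior probabilities that a given arm is high. Their odds ratio always equals its initial value $1+\beta$, where $0\le\beta\le2(a-a_0)/a_0\le2$. Consequently,

$$0\le\pi'-\pi\le\beta\pi(1-\pi),\qquad 1-\pi'\ge\frac{1-\pi}{1+\beta}.$$

Consider one observation of this arm, either a reward or its label. Let its law be $D_1$ if the arm is high and $D_0$ otherwise. Put $M=\pi D_1+(1-\pi)D_0$, and define $M'$ from $\pi'$ in the same way, so that $M'\ge M/3$. An outcome $o$ changes $\pi$ by $\pi(1-\pi)(D_1(o)-D_0(o))/M(o)$. Thus

$$\mathrm{KL}(M\|M')\le\sum_o\frac{(M(o)-M'(o))^2}{M'(o)}\le3\beta^2\,\mathbb E_M\big[(\text{change in }\pi)^2\big].$$

By the chain rule, $\mathrm{KL}(\mathsf Q_p\|\mathsf Q_{p'})\le3\beta^2V$, where $V$ is the expected sum, under $\mathsf Q_p$, of all squared changes of the posteriors.

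We claim that $V=O(pE)$. Each posterior is a martingale. Call an arm *hot* from the first time its posterior reaches $2p$. There are three contributions to $V$.

- A pull of an arm that is not hot contributes $O(p^2\eta^2)$. These pulls contribute $O(p^2B\eta^2)$ in total.
- An arm's posterior must move by at least $p$ for it to become hot. By orthogonality of martingale increments and the previous bound, pulls make $O(B\eta^2)$ arms hot in expectation. A pull multiplies a posterior by at most $3$, so a newly hot arm has $\pi\le6p$. All its later changes contribute at most $\pi(1-\pi)\le6p$ in expectation.
- Revealing the label of an arm that is not hot contributes at most $2p$.

The claim follows. Hence the divergence is $O(\beta^2pE)=O((a-a_0)^2E/(a_0w))$, and Pinsker's inequality completes the proof. ∎

## 4 Lower Bound: A Sample-Memory-Pass Trade-off for Every $k$

**Theorem 1 (Formalization of Result 1).** *Let $1\le k\le n/2$, $P\ge1$, $m\ge0$ and $\hat H\ge CPn^2$. Suppose a $P$-pass algorithm with memory at most $cm/P^4$ finds the top $k$ arms with probability at least $2/3$ on every Bernoulli instance with $H\le\hat H$. Then its budget is at least*

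$$c\,\rho(n,k,m,P)\,\hat H/P^5.$$

*This holds even if the algorithm is given $\Delta$.*

If $\rho<200$, take two arms with means $1/2\pm\Theta(\hat H^{-1/2})$ in random order, and pad with $k-1$ arms of mean $1$ and with arms of mean $0$. Pinsker's inequality shows that $\Omega(\hat H)$ pulls are needed. So assume $\rho\ge200$, and use Definition 1 with $R=\rho$. Then $n_P=n$ and $P=O(\log\log n)$.

### 4.1 The Hard Distribution

An arm of *height* $x$ has distribution $\mathrm{Bern}(1/2+ux)$, where $u\le1/(2n)$ is chosen later. Let $\ell_0\ge1$ be the first level with $n_{\ell_0}>k$. Put $h_\ell=\sqrt{W_\ell}$ and $w_\ell=8\lceil W_\ell\rceil$. We define random sequences of arms, each with a distinguished height called its *cut*.

> **A level-$\ell$ block.** Let $c_\ell$ denote its number of arms.
>
> 1. *If $\ell=1$:* take $w_1$ arms of height $-h_1$ and raise a uniformly random one to height $0$. The cut is $-h_1/2$.
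> 2. *If $2\le\ell\le\ell_0$:* take a level-$(\ell-1)$ row with pointer $J'$, followed by a *counter* of $w_\ell$ arms. A uniformly random set of $\lfloor f_\ell/2\rfloor+J'c_{\ell-1}$ counter arms has height $h_\ell$, and the others have height $-h_\ell$. The cut is that of the row.
> 3. *If $\ell>\ell_0$:* take $w_\ell$ arms of height $-h_\ell$. Replace a uniformly random set of them by the arms of a copy of $\mathcal I_{\ell-1}$, in order. The cut is that of the copy.
>
> **A level-$\ell$ row.** Let $G_\ell=\min\{\lfloor K_\ell/100\rfloor,\max\{1,\lfloor k/c_\ell\rfloor\}\}$, and let $b_\ell$ be the largest multiple of $G_\ell$ that is at most $K_\ell/100$.
>
> 1. Take independent level-$\ell$ blocks numbered $0,\dots,b_\ell-1$, divided into consecutive *groups* of $G_\ell$ blocks.
> 2. Draw a uniform *pointer* $J\in\{0,\dots,b_\ell-1\}$.
> 3. Shift the heights in block $j$ by $3jh_\ell$. Then lower all groups after the group of block $J$ by $3b_\ell h_\ell$. The cut is that of the shifted block $J$.
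>
> **The instance $\mathcal I_\ell$.** Take a level-$\ell$ row, followed by a *tail* of $(G_\ell-1)c_\ell$ arms. The first $(J\bmod G_\ell)c_\ell$ tail arms have height $L_\ell/2$, and the others have height $-L_\ell/2$. The cut is that of the row.

Note that $b_\ell\ge K_\ell/400$. The next lemma also shows that the construction is well defined.

**Lemma 4.1.** *For $1\le\ell\le P$:*

*(a) $W_\ell\le c_\ell\le17W_\ell$. A row has at most $0.17n_\ell$ arms, and $\mathcal I_\ell$ has at most $0.34n_\ell$. For $\ell<\ell_0$, a row has one group.*

*(b) A block has heights in $[-h_\ell,h_\ell]$ and cut in $[-h_\ell/2,h_\ell/2]$. The heights of $\mathcal I_\ell$ lie in $[-L_\ell/2,L_\ell/2]$.*

*(c) In a block, and in $\mathcal I_\ell$, the number of arms above the cut is nonrandom and at most $k$.*

*(d) In $\mathcal I_\ell$, the inverse squared distances from the heights to the cut sum to $O(\ell)$.*

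*Proof.* We use induction on $\ell$.

(a) We have $c_\ell\le16W_\ell+0.17n_{\ell-1}\le17W_\ell$, and so $b_\ell c_\ell\le0.17n_\ell$. The tail is shorter than the row. If $n_\ell\le k$, then $k/c_\ell\ge K_\ell/17$, so $G_\ell=b_\ell$.

(b) The heights of a row have absolute value at most $3b_\ell h_\ell\le0.03L_\ell$. The claims follow from this and $L_{\ell-1}\le h_\ell$.

(c) Let a block have $\kappa_\ell$ arms above its cut. A row then has $\kappa_\ell+(G_\ell-1-(J\bmod G_\ell))c_\ell$ such arms, and $\mathcal I_\ell$ has $\kappa_\ell+(G_\ell-1)c_\ell$. The latter equals $\kappa_\ell$ if $G_\ell=1$, and is at most $G_\ell c_\ell\le k$ otherwise.

It remains to check $\kappa_\ell$ itself. We have $\kappa_1=1$, and for $\ell>\ell_0$ the count is inherited from $\mathcal I_{\ell-1}$. For $2\le\ell\le\ell_0$, the counter cancels the dependence on $J'$, and $\kappa_\ell\le f_\ell/2+0.17n_{\ell-1}\le f_\ell\le k$.

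(d) Follow the pointers down, and consider a level $j$ on this path. The arms added by the selected block are at distance at least $h_j/2$ from the cut, so they contribute $O(w_j/h_j^2)=O(1)$. For each integer $d\ge1$, at most two blocks of the row are shifted by $\pm3dh_j$ relative to the selected one. Their arms are at distance at least $dh_j$, so all other blocks contribute $\sum_d2c_j/(dh_j)^2=O(1)$. A tail contributes $O(n_j/L_j^2)=O(1)$. ∎

### 4.2 Eliminating a Pass

Fix a small $\varepsilon>0$, a budget $T\le\varepsilon R/u^2$ and a memory $m_0\le\varepsilon m$. We analyze the following *level-$\ell$ game* on a random level-$\ell$ row.

The game begins with a *preview*, in which the groups arrive in order. The player may pull any arm of the current group and any stored arm. On leaving a group, it retains at most $m_0$ arms in total. When it has left the group of block $J$, the value $J$ is *announced*.

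After the preview, the player makes $\ell-1$ ordinary passes with memory $m_0$. It uses at most $T$ pulls in all, and wins if it outputs exactly the arms above the cut. Let $v_\ell$ be the supremum of the winning probability over all strategies, and over all common shifts of the heights that keep every possible mean in $[1/4,3/4]$.

An $\ell$-pass streaming algorithm on $\mathcal I_\ell$ succeeds with probability at most $v_\ell$. Indeed, the preview can simulate its first pass, because the tail comes last and is determined by $J$.

**Lemma 4.2.** *Let $X$ be the number of pulls on block $J$ before the announcement. Let $Y$ be the number of its arms stored at the announcement. Then $\mathbb E[X(uh_\ell)^2+Y]=O(\varepsilon q_\ell W_\ell)$.*

*Proof.* Consider the preview on the same blocks, with no group lowered and nothing announced. This run is independent of $J$, and the actual run agrees with it until the announcement. Averaging over $J$ gives $\mathbb EX\le T/b_\ell$ and $\mathbb EY\le m_0/G_\ell$.

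The first bound yields $\mathbb E[X](uh_\ell)^2\le400\varepsilon q_\ell W_\ell$. For the second, the definitions of $G_\ell$ and $W_\ell$ give

$$G_\ell c_\ell\ge\min\left\{\frac{K_\ell W_\ell}{200},\frac{W_\ell+k}3\right\}\ge\frac m{200q_\ell}.$$

Therefore $m_0/G_\ell\le200\varepsilon q_\ell c_\ell=O(\varepsilon q_\ell W_\ell)$. ∎

**Lemma 4.3.** *We have $v_1\le1/8+O(\varepsilon^{1/4})$, and $v_\ell\le v_{\ell-1}+O(\varepsilon^{1/4})$ for $\ell\ge2$.*

*Proof.* Fix a strategy $\mathcal A$, which we may take to be deterministic. Put $r=n_{\ell-1}$, $\eta=uh_\ell$ and $E_0=\varepsilon^{3/4}q_\ell W_\ell$. Stop the game and declare a loss just before $X\eta^2$ or $Y$ would exceed $E_0$. By Lemma 4.2 and Markov's inequality, this costs $O(\varepsilon^{1/4})$ in winning probability.

Fix $J$, the other blocks, and their rewards. Until the announcement, $\mathcal A$ now acts on block $J$ as a probe of effort at most $2E_0$.

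*Case 1: $\ell=1$ or $\ell>\ell_0$.* Here $q_\ell=1/r$, and block $J$ contains at most $r$ planted arms. Simulate $\mathcal A$ until the announcement as if nothing were planted. Then draw the planted positions, and give up if one of them is stored. Otherwise continue with the planted arms in place.

Apply Lemma 3.1 conditionally on the planted heights. Since $rE_0/w_\ell\le\varepsilon^{3/4}$, the simulation loses $O(\varepsilon^{3/8})$ in winning probability. It never touches a planted arm during the preview. For $\ell>\ell_0$, it is therefore an $(\ell-1)$-pass algorithm for a shifted $\mathcal I_{\ell-1}$, and wins with probability at most $v_{\ell-1}$. For $\ell=1$, the set it would output is independent of the planted position, so it wins with probability at most $1/w_1\le1/8$.

*Case 2: $2\le\ell\le\ell_0$.* We construct a player $\mathcal A'$ for the level-$(\ell-1)$ game. It places its own row inside block $J$ and simulates $\mathcal A$. Let $\sigma$ be the moment in the first ordinary pass of $\mathcal A$ at which the last arm of this row departs.

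The embedded row has only one group, so $\mathcal A'$ can remain in its preview until $\sigma$. During this time it simulates the counter with independent labels, each high with probability $a_0/w_\ell$, where $a_0=\lfloor f_\ell/2\rfloor$.

The counter follows the embedded row in the stream. So between the announcement of $J$ and time $\sigma$, the only counter arms that $\mathcal A$ can pull are those stored at the announcement. We regard their labels as revealed. Conditionally on the embedded row and its rewards, the interaction with the counter up to $\sigma$ is thus a probe of the kind in Lemma 3.2.

The true number of high arms is $a=a_0+J'c_{\ell-1}$, where $a-a_0\le0.17r\le a_0$. Since $q_\ell=f_\ell/r^2$, Lemma 3.2 bounds the distance between the true and simulated observations by

$$O\left(\varepsilon^{1/4}+\sqrt{\frac{r^2}{f_\ell}\,\varepsilon^{3/4}q_\ell}\right)=O(\varepsilon^{1/4}).$$

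At time $\sigma$, player $\mathcal A'$ ends its preview, keeps the arms of its row that $\mathcal A$ has stored, and learns $J'$. It redraws the counter labels from their true conditional law given $J'$ and the observations, giving up if that law is undefined. From then on, the simulation and the true game have the same conditional law.

The remaining $\ell-2$ passes of $\mathcal A$ use the $\ell-2$ passes of $\mathcal A'$. Finally, $\mathcal A'$ restricts the output to its own row. It respects the budget and memory, and its winning probability is at least that of $\mathcal A$ minus $O(\varepsilon^{1/4})$. ∎

**Finalizing the proof of Theorem 1.** By Lemma 4.1, $\mathcal I_P$ has at most $n/2$ arms, all with means in $[1/4,3/4]$, and a fixed number $\kappa\le k$ of them lie above the cut. Append $k-\kappa$ arms of mean $1$, and enough arms of mean $0$ to reach $n$.

Each gap is at least the distance from the arm's mean to the cut. Hence $H\le C'P/u^2$. Choose $u=\sqrt{C'P/\hat H}$, which is at most $1/(2n)$ if $C\ge4C'$. Every instance has $\Delta=uh_1$, so knowing $\Delta$ does not help.

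By Lemma 4.3, $v_P\le1/8+O(P\varepsilon^{1/4})$. This is less than $2/3$ when $\varepsilon$ is a small constant times $P^{-4}$. A successful algorithm with memory at most $\varepsilon m$ must therefore have $T>\varepsilon R/u^2=\Omega(\rho\hat H/P^5)$. ∎

## 5 Upper Bound: A Multi-pass Top-$k$ Algorithm with a Fixed Budget

**Theorem 2 (Formalization of Result 2).** *For all $k\le n/2$, $P\ge1$, $m\ge0$, $\hat H\ge n$ and $\delta\in(0,1/2)$, there is an algorithm with at most $P$ passes, memory $O(m\log(n/\delta))$, and budget*

$$O\big(\rho(n,k,m,P)\,\hat H\cdot P\log^2n\,\log^2(n/\delta)\big).$$

*If $H\le\hat H$, it returns the top $k$ arms with probability at least $1-\delta$. On other instances it may report failure, but it returns a wrong set with probability at most $\delta$.*

### 5.1 The Algorithm

Use Definition 1 with $R=\max\{2,\rho\}$. Decrease $P$, if necessary, to the first level with $n_P\ge n$. The passes are indexed by their levels $\ell=P,\dots,1$.

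**Units.** We measure means in units of $1/(2\sqrt{\hat H})$. Let $\theta=(\mu_{[k]}+\mu_{[k+1]})/2$ and $d_i=|\mu_i-\theta|$. Since $\Delta_i\le2d_i$, the assumption $H\le\hat H$ gives

$$\sum_id_i^{-2}\le1,\qquad\text{and hence}\qquad d_i\ge1,\qquad N(x):=|\{i:d_i\le x\}|\le x^2.\tag{4}$$

We also write $F(t)=|\{i:\mu_i\ge t\}|$.

**Readings.** Let $U\in[\sqrt n,2\sqrt n)$ be a power of two. A *scale* is a power of two in $[2^{-13},U]$. Let $\lambda=C\log(n/\delta)$ and $\Lambda=C'\lambda$, with $C,C'$ sufficiently large.

The *reading* $\hat\mu_i(x)$ is the average of $\lceil4\lambda\hat H/x^2\rceil$ fresh pulls of arm $i$. We say that it *costs* $x^{-2}$, so one unit of cost is at most $8\lambda\hat H$ pulls. Each reading is taken at most once per pass.

Imagine that all potential readings of all passes are drawn in advance. By Hoeffding's inequality, with probability at least $1-\delta/2$ they all satisfy $|\hat\mu_i(x)-\mu_i|\le x$. Call this event $\mathcal E$. In the analysis we fix readings that satisfy $\mathcal E$.

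**Parameters of a pass.** In the pass of level $\ell$, we drop the index from $f,q,K,W$ and write $r=n_{\ell-1}$ and $L=L_{\ell-1}$. Let $y$ be the largest scale that is at most $L/32$.

Call the pass *plain* if $W=\max\{f,L^2\}$. In a plain pass, let $g=y$. Otherwise let $g$ be the largest scale that is at most $\sqrt W/32$. Arriving arms are read down to scale $g$, and any finer readings are taken later from stored arms.

Define

$$p(U)=1,\qquad p(x)=\min\left\{1,\ \frac{\Lambda\min\{f,x^2\}}{r^2}\right\}\quad(x<U).$$

Each arm draws a fresh uniform $\xi_i\in[0,1]$. The reading $(i,x)$ is *enabled* if $\xi_i\le p(x)$. If a reading is enabled, so are all coarser readings of that arm. At level $1$, all readings are enabled.

**Filters.** A filter has a center $\tau$, a width $w$ and a cost allowance. When arm $i$ arrives, the filter goes through $x=U/2,U/4,\dots,g$. It requests the reading $(i,x)$ if

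$$(i,x)\text{ is enabled}\quad\text{and}\quad|\hat\mu_i(2x)-\tau|\le35\max\{x,w\},\tag{5}$$

and leaves the arm as soon as (5) fails. A filter is charged for every request, and shuts down if a request would exceed its allowance.

Let $B$ be a sufficiently large constant times $\Lambda q\log n$. Each pass after the first receives two numbers, called *anchors*, from the previous pass.

> **The pass of level $\ell$.**
>
> 1. If $\ell=P$, create one filter with infinite width and allowance $KB$. Otherwise, for each anchor $a$, create:
>    - *narrow* filters with width $\sqrt W$, centers $a+j\sqrt W$ for integers $|j|\le K$, and allowance $B$;
>    - for each scale $w$, *wide* filters with width $w$, centers $a+jw$ for integers $|j|\le7600$, and allowance $KB$.
> 2. Read each arriving arm at scale $U$, and run all filters on it.
> 3. In a plain pass, store nothing. Otherwise, store arms during the pass as follows.
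>    - If $W=m/q-k$, consider the arms read at scale $g$ for which $(i,g/2)$ is enabled. Maintain the $\lceil C\Lambda m\rceil$ of them with the largest $\hat\mu_i(g)$.
>    - If not, then $W=m/R$, which forces $\ell=1$ by (2). Each filter stores the arms that it would next read at scale $g/2$. A narrow filter stores at most $38^2W$ arms, and any other filter at most $38^2m$.
> 4. After the stream ends, if $\ell\ge2$, read the stored arms at all scales $x\ge y$ and discard them. Return the anchors Search$(k+r/8)$ and Search$(k-r/8)$. If $\ell=1$, run Finish.

For a threshold $t$, let $x_i$ be the largest scale at which arm $i$ was read and $\hat\mu_i(x_i)-x_i\ge t$, if there is one. For a scale $w$, define

$$\hat F(t,w)=\sum_{i:\,x_i\ge w}\frac{\mathbf 1[\xi_i\le p(x_i)]}{p(x_i)}.$$

> **Search$(z)$.** Take the midpoint of the $k$-th and $(k+1)$-th largest readings at scale $U$. Round it to the nearest multiple $t_{2U}$ of $2U$. For $w=U,U/2,\dots,y$, let $t_w$ be the largest $t\in t_{2w}+w\{-12,\dots,12\}$ with $\hat F(t,w)\ge z$, or $t_{2w}$ if there is none. Return $t_y$.
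>
> **Finish.** For each scale $x$ with $1\le x\le g$, in decreasing order, sort all arms by their finest readings. Read at scale $x/2$ the stored arms whose positions are within $36x^2$ of $k$.
>
> Then give each arm the interval $\hat\mu_i(x)\pm x$ of its finest reading. If some $k$ arms have lower endpoints at least as large as the upper endpoints of all other arms, return them. Otherwise report failure.

### 5.2 The Analysis

**Lemma 5.1.** *On every input, a pass costs $O(R\Lambda\log^2n)$ and stores $O(\Lambda m)$ arms.*

*Proof.* The readings at scale $U$ cost at most $1$. The allowances sum to $O(KB\log n)=O(R\Lambda\log^2n)$.

The first storage rule is used only if $m\ge qf\ge1$, so it stores $O(\Lambda m)$ arms. Under the second rule, $KW=m$, so the filters store $O(m\log n)$ arms.

For $\ell\ge2$, the new readings of a stored arm cost $O(L^{-2})$, and $L^2\ge r\ge m$. Each iteration of Finish costs $O(1)$. ∎

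Assume from now on that $H\le\hat H$. Before a pass of level $\ell<P$, let $D$ be the distance from $\theta$ to the nearer anchor. We maintain the invariant

$$D\le26U,\qquad\text{and}\qquad\big(D\le L_\ell\ \text{ or }\ N(D/100)\le n_\ell\big).\tag{$I_\ell$}$$

Call a reading $(i,x)$ *relevant* if $d_i\le32x$. Below, "with high probability" means with probability $1-O(e^{-\lambda}\log n)$ over the variables $\xi_i$ of the current pass.

**Lemma 5.2.** *Suppose that $\ell=P$ or $(I_\ell)$ holds. With high probability, every enabled relevant reading at a scale $x\ge g$ is taken. If the pass is not plain, every arm for which $(i,g/2)$ is enabled and relevant is also stored.*

*Proof.* We first find a filter with $|\tau-\theta|\le w$ whose allowance is $\Omega(B(1+N(38w)/W))$.

- If $\ell=P$, the only filter works, since $n\le KW$.
- If $D\le L_\ell=K\sqrt W$, a narrow filter works, since $N(38\sqrt W)\le38^2W$.
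- Otherwise, take the scale $w\in(D/7600,D/3800]$, which exists because $1\le D\le26U$. A wide filter of this width works, since $N(38w)\le N(D/100)\le KW$.

Consider this filter without its allowance. If $(i,x)$ is enabled and relevant, then for every scale $x\le x'<U$,

$$|\hat\mu_i(2x')-\tau|\le32x'+2x'+w.$$

So (5) holds down to scale $x$. Conversely, (5) implies $d_i\le38\max\{x,w\}$.

By Fact A.1, with high probability the filter makes $O(p(x)N(38\max\{x,w\})+\lambda)$ requests at every scale $x$. For $g\le x<U$, we have $x>L/64$ and $\max\{f,x^2\}=\Omega(W)$. Therefore

$$p(x)\le\Lambda q,\qquad\frac{p(x)}{x^2}\le\frac{\Lambda q}{\max\{f,x^2\}}=O\Big(\frac{\Lambda q}W\Big),\qquad\sum_{g\le x<U}x^{-2}=O(L^{-2})=O(q).$$

Use the first bound and (4) for $x\ge w$, and the second for $x<w$. The filter's total cost is then $O(\Lambda q\log n\cdot(1+N(38w)/W))$. It never shuts down, which proves the first claim.

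Now let $(i,g/2)$ be enabled and relevant, so that $d_i\le16g$. Under the first storage rule, any arm ranked at least as high as $i$ has mean at least $\theta-18g$. There are at most $k+N(18g)\le k+W=m/q$ such arms. Each is enabled at scale $g/2$ with probability at most $\Lambda q$, so with high probability all the enabled ones fit in memory.

Under the second rule, our filter tries to store arm $i$, and it tries to store at most $N(38\max\{g,w\})$ arms in all. In each of the three cases above, this is within its limit. ∎

For $\ell\ge2$, it follows that every enabled relevant reading at a scale $x\ge y$ is available to Search.

**Lemma 5.3.** *Let $\ell\ge2$ and $\nu=r/8$, and assume the hypothesis of Lemma 5.2. With high probability, the following holds for both $z\in\{k-\nu,k+\nu\}$, every scale $w\ge y$, and every $t\in w\mathbb Z$ with $|t-\theta|\le20w$:*

$$F(t+2w)\ge z+\nu\ \Longrightarrow\ \hat F(t,w)\ge z,\qquad F(t)\le z-\nu\ \Longrightarrow\ \hat F(t,w)<z.$$

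*Proof.* There are $O(\log n)$ triples $(z,w,t)$, so fix one. Define $x_i^*$ like $x_i$, but using all potential readings. Let $S=\{i:x_i^*\ge w\}$. This set does not depend on the $\xi_i$, and $\mathcal E$ gives

$$F(t+2w)\le|S|\le F(t).$$

If $i\in S$ and $x_i^*<U$, then $\hat\mu_i(2x_i^*)-2x_i^*<t$, so $t\le\mu_i<t+4x_i^*$. Hence

$$d_i\le24x_i^*.\tag{6}$$

The reading $(i,x_i^*)$ is therefore relevant, and is taken if it is enabled. The readings taken of any arm form an initial segment of $U,U/2,\dots$, so $x_i=x_i^*$ whenever $x_i$ is defined. On the event of Lemma 5.2, we thus have

$$\hat F(t,w)=\sum_{i\in S}Y_i,\qquad Y_i=\frac{\mathbf 1[\xi_i\le p(x_i^*)]}{p(x_i^*)}.$$

The $Y_i$ are independent and nonnegative, and each has mean $1$.

For the first implication, fix $S'\subseteq S$ of size $\lceil z+\nu\rceil$. For the second, let $S'=S$. In both cases $|S'|\le k+r$, and it suffices to show that $\sum_{i\in S'}Y_i$ deviates from its mean by less than $\nu$.

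Only terms with $p(x_i^*)<1$ are random. They are of two kinds.

- If $(x_i^*)^2<f$, the variance is at most $r^2/(\Lambda(x_i^*)^2)$. By (6) and (4), these variances sum to at most $576r^2/\Lambda$.
- Otherwise the variance is at most $r^2/(\Lambda f)$. Such a term exists only if $f<r^2$, in which case $f=\max\{k,r\}$. These variances sum to at most $2r^2/\Lambda$.

Each random term is $O(r/\Lambda)$, since $f\ge r$ and $(x_i^*)^2=\Omega(L^2)=\Omega(r)$. Bernstein's inequality bounds the probability of a deviation of $r/8$ by $2e^{-\Omega(\Lambda)}\le e^{-\lambda}$. ∎

**Lemma 5.4.** *On the event of Lemma 5.3, the new anchors satisfy $(I_{\ell-1})$.*

*Proof.* Let $D$ now refer to the new anchors. Each search starts within $2U$ of $\theta$ and moves by at most $24U$, so $D\le26U$.

Let $w_0$ be the smallest scale at least $y$ such that at least $4\nu=r/2$ arms have $d_i<w_0$. If there is none, then $N(D/100)<r$ and we are done. Otherwise, at least $2\nu$ of these arms lie on one side of $\theta$. Choose $z=k+\nu$ if they lie below, and $z=k-\nu$ if they lie above. In either case,

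$$F(\theta-w_0)\ge z+\nu,\qquad F(\theta+w_0)\le z-\nu.$$

We claim that Search$(z)$ has $|t_w-\theta|\le4w$ for all $w\ge w_0$. Suppose $|t_{2w}-\theta|\le8w$. Then every candidate is a multiple of $w$ within $20w$ of $\theta$, and one candidate lies in $(\theta-4w,\theta-3w]$. By Lemma 5.3, this candidate passes the test, while every candidate $t\ge\theta+w$ fails. This proves the claim.

After scale $w_0$, the search moves by at most $12w_0$, so $D\le16w_0$. If $w_0=y$, then $D\le L_{\ell-1}$. Otherwise, $D/100<w_0/2$ and the minimality of $w_0$ give $N(D/100)<r=n_{\ell-1}$. ∎

**Lemma 5.5.** *On the event of Lemma 5.2 at level $1$, Finish returns the top $k$ arms.*

*Proof.* Let $s_i$ be the finest scale at which arm $i$ has been read. By Lemma 5.2, initially $s_i\le\max\{g,d_i/2\}$. If $g\ge1$, the pass is not plain, and all arms with $d_i\le2g$ are stored.

Suppose $s_i\le\max\{x,d_i/2\}$ for all $i$ before iteration $x$. An arm with $d_i>6x$ has its estimate on the correct side of $\theta$, at distance more than $3x$. There are at most $36x^2$ other arms. An arm with $d_i\le2x$ has its estimate within $3x$ of $\theta$, so its position is within $36x^2$ of $k$. It is therefore read at scale $x/2$, and the bound on $s_i$ now holds with $x/2$ in place of $x$.

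At the end, $s_i\le\max\{1/2,d_i/2\}=d_i/2$. The intervals of the top $k$ arms lie in $[\theta,\infty)$, and all others lie in $(-\infty,\theta]$. ∎

**Finalizing the proof of Theorem 2.** Lemma 5.1 gives the memory and the budget. If $H\le\hat H$, Lemmas 5.2–5.5 and a union bound over the passes give success probability at least $1-\delta$. On any instance, the event $\mathcal E$ ensures that the final intervals contain the true means, so any returned set is correct. ∎

### 5.3 Consequences for the Number of Passes

**Corollary 3.** *Fix a constant $a\ge6$, and let $m\le n$, $b=m+\log n$ and $\bar k=\max\{k,b\}$. For large $n$, consider algorithms with memory $m$ and budget $\hat H\log^an$ that, for every $\hat H$, succeed with probability $2/3$ whenever $H\le\hat H$. The least possible number of passes is*

$$\log_2\frac{\log\bar k}{\log b}+\log_{1+\sqrt2}\frac{\log n}{\log\bar k}\pm O(1).$$

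*In particular, it is $\Theta(\log\log n)$ for polylogarithmic memory.*

*Proof.* Theorems 1 and 2 bound this number from below and above by the first $\ell$ with $n_\ell\ge n$, for two choices of parameters. In both, $R=\log^{\Theta(1)}n$ and the memory parameter is within a polylogarithmic factor of $m$. Hence $\alpha_1=\Theta(\log b)$ in both.

By Lemma 2.1(a), $\alpha_\ell$ doubles until it is $\Theta(\log\bar k)$. Once $n_{\ell-1}^2>k$, we have $n_\ell>k$. So after $O(1)$ more levels, each multiplying $\alpha_\ell$ by at most $3$, Lemma 2.1(b) applies. Its recurrence has growth rate $1+\sqrt2$, and we stop when $\alpha_\ell=\Theta(\log n)$. ∎

**Corollary 4.** *Given only $\Delta$, the top $k$ arms can be found with a single-arm memory, $H\cdot\mathrm{polylog}(n/\delta)$ pulls and $O(\log\log n+\log(H\Delta^2))$ passes, with probability at least $1-\delta$.*

*Proof.* We have $\max\{n,\Delta^{-2}\}\le H\le n\Delta^{-2}$. For $j=0,1,\dots$, run Theorem 2 with $m=0$ and $\hat H=\max\{n,\Delta^{-2}\}(2+\log n)^j$, until a set is returned. Use $O(\log\log n)$ passes per run, so that $\rho\le2$, and error probability $\delta/(C\log n)$. The first guess with $\hat H\ge H$ is reached after $O(1+\log(H\Delta^2)/\log\log n)$ runs, and it is $O(H\log n)$. ∎

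**Remark.** Theorems 1 and 2 differ by a polylogarithmic factor in memory as well as in budget. By Lemma 2.1(c), this is harmless for polylogarithmic memory. It matters near points where $\rho$ drops abruptly. For example, with $P=1$, the overhead falls from $n$ to $n/k$ as $m$ goes from $k$ to $2k$. We locate such transitions only up to polylogarithmic factors.

## A Standard Technical Tools

**Fact A.1 (Hoeffding and Bernstein).** Let $X$ be a sum of $t$ independent variables in $[0,b]$, with total variance at most $V$. Then

$$\Pr[|X-\mathbb EX|\ge z]\le2\min\left\{e^{-2z^2/(tb^2)},\ e^{-z^2/(2V+2bz/3)}\right\}.$$

In particular, for $\lambda\ge1$, a sum $X$ of independent indicators is $O(\mathbb EX+\lambda)$ with probability at least $1-e^{-\lambda}$.

**Fact A.2 (Divergences).** For distributions $M,M'$ on a finite set,

$$2\|M-M'\|_{\rm tvd}^2\le\mathrm{KL}(M\|M')\le\sum_o\frac{(M(o)-M'(o))^2}{M'(o)}.$$

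The first inequality is Pinsker's. For Bernoulli distributions with means $\mu,\mu'\in[1/4,3/4]$, the right side is at most $\frac{16}3(\mu-\mu')^2$. By the chain rule, the divergence between two laws of an adaptive transcript is the expected sum, under the first law, of the conditional divergences of its observations.

**Fact A.3 ([DF80]).** For an urn with $w$ balls of two colors and $j\le w$, the color sequences of $j$ draws with and without replacement have total variation distance at most $2j/w$.
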